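# How multistable can a 2-contracting network of FitzHugh–Nagumo neurons be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** 2-contraction guarantees convergence in systems with several equilibria. It allows at most one unstable direction at each equilibrium, and so excludes the usual construction of $2^N$ stable states from $N$ weakly coupled bistable units. We ask how many equilibria remain possible in the network of $N$ FitzHugh–Nagumo neurons, with parameters $a\ge0$ and $b,c>0$, for which Ofir, Bullo, and Margaliot derived a small-gain test. If $b\le c$, a 2-contracting network has a single equilibrium. If $b>c$ and $a=0$, we construct a 2-contracting network with exactly $3^{N-1}+2$ equilibria, of which $(3^{N-1}+3)/2$ are stable. This exceeds $2^N$ for $N\ge5$, and is within a factor of three of the maximum over all couplings, 2-contracting or not. For $a>0$ one extra neuron suffices. If $b>\sqrt2c$, the networks can be chosen to pass the small-gain test in every $L_p$ norm after a diagonal scaling. In contrast, a network that passes the unscaled Euclidean test, or that is 2-contracting and symmetrically coupled, has at most $\exp(O(\sqrt N))$ equilibria.

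## I. Introduction

Multistable networks serve as models of memory and decision making, and the number of stable equilibria is a basic measure of what they can store. The standard way to obtain many equilibria is to couple $N$ bistable units weakly. This gives $3^N$ equilibria, of which $2^N$ are stable, both for FitzHugh–Nagumo (FHN) neurons [2] and for Hopfield-type networks [3].

A useful tool for proving convergence in multistable systems is 2-contraction [4]–[6], that is, exponential decay of two-dimensional areas under the flow. In a time-invariant 2-contracting system, bounded solutions approach the set of equilibria. Sufficient conditions are known for (1) series connections [7], (2) Lurie systems [8], and (3) feedback interconnections [1], [9]. In particular, Ofir, Bullo, and Margaliot [1] proved a small-gain theorem in scaled $L_p$ norms and applied it, without scaling, to FHN networks.

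These conditions are meant for multistable systems, so it is natural to ask how much multistability they leave room for. The weak-coupling construction is unavailable, as it contains an equilibrium with $N$ unstable directions. The neural network examples in [1] and [8] exhibit two or three equilibria. We are not aware of earlier work on how this number can grow with $N$ under 2-contraction.

We obtain three main results for the FHN network of [1].

1. We find the exact range of parameters in which a 2-contracting network can be multistationary. In this range, the maximal number of stable equilibria is $\Theta(3^N)$, the same order as with no contraction requirement.
2. The unscaled Euclidean test of [1] allows only $\exp(O(\sqrt N))$ equilibria, and only $O(\sqrt N\log(2/\varepsilon))$ of them can be $\varepsilon$-far from degenerate. The same holds for every 2-contracting network with symmetric coupling.
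3. For $a=0$ and $b>\sqrt2c$, the unscaled Euclidean test still allows polynomially many stable equilibria.

Thus the scaling matrices in the small-gain theorem determine whether exponential multistability can be certified at all.

The proofs use three known ideas. Composing folding maps to create exponentially many oscillations underlies depth-separation results for feedforward networks [10], [11]. Reducing the equilibrium equations to a scalar equation by opening a feedback loop is used in [12], [13]. Counting real zeros through a complex extension and Jensen's formula is classical, see e.g. [14].

We write $1_N$ for the vector of ones, $x^3$ for the entrywise cube of $x$, $A_s:=(A+A^T)/2$, and $\sigma_{\min}(A)$ for the smallest singular value of $A$. The $L_p$ norm induces the matrix norm $\|\cdot\|_p$ and the matrix measure $\mu_p$, and $|\cdot|$ is the Euclidean norm. An equilibrium is called *stable* if its Jacobian is Hurwitz.

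Section II collects the tools we need. Section III states the results and Section IV proves them. Section V applies them to the neuron parameters used in [1], and Section VI lists what remains open.

## II. Preliminaries

### A. Compound matrices and 2-contraction

We use the following properties of the 2-additive compound $A^{[2]}$ [4], [6]. It is linear in $A$, and its eigenvalues are the sums of pairs of eigenvalues of $A$. The measure $\mu_2(A^{[2]})$ is the sum of the two largest eigenvalues of $A_s$.

Row $\{i,j\}$ of $A^{[2]}$ has diagonal entry $a_{ii}+a_{jj}$. Up to sign, its other nonzero entries are $a_{ik}$ and $a_{jk}$ with $k\ne i,j$, and similarly for columns. Hence, if all absolute row and column sums of $E$ are at most $\nu$, interpolation between $p=1$ and $p=\infty$ gives
$$\|E\|_p\le\nu,\qquad \|E^{[2]}\|_p\le2\nu\qquad\text{for all }p\in[1,\infty].\tag{1}$$

As in [1], a system with Jacobian $J$ is *2-contracting* if $\mu(J^{[2]})\le-\eta<0$ on the whole state space, for the measure $\mu$ of some fixed norm. Since $\mu$ is convex, every average of Jacobians then has a Hurwitz 2-additive compound. Such a matrix has at most one eigenvalue in the closed right half-plane, and that eigenvalue is real. Therefore, in a 2-contracting system, an equilibrium with $\det J\neq0$ is hyperbolic, and it is stable iff $\det(-J)>0$.

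### B. The FHN network

Fix $N\ge2$, $a\ge0$, $b,c>0$, and a coupling matrix $R\in\mathbb R^{N\times N}$. The network is
$$\dot x=c\left(z+x-\tfrac13x^3+Rx\right),\qquad \dot z=-\tfrac1c\left(x-a1_N+bz\right).\tag{2}$$
All solutions are bounded, because $|x|^2/c+c|z|^2$ decreases outside a ball. Define
$$Q:=R+(1-b^{-1})I,\quad D(x):=\operatorname{diag}(x_i^2),\quad \omega:=b/c,\quad\gamma:=\omega-\omega^{-1}.$$
Choosing $R$ is the same as choosing $Q$. At an equilibrium $z=(a1_N-x)/b$, so we identify the equilibria with the solutions of
$$\tfrac13x^3=Qx+(a/b)1_N.\tag{3}$$
The Jacobian of (2) is
$$J=\begin{bmatrix}c(Q-D)+\omega^{-1}I&cI\\-c^{-1}I&-\omega I\end{bmatrix}.$$
Its characteristic polynomial is the product, over the eigenvalues $q$ of $Q-D$, of
$$\chi_q(\zeta):=\zeta^2+(\gamma-cq)\zeta-bq.\tag{4}$$
In particular,
$$\det(-J)=b^N\det(D-Q).\tag{5}$$

### C. The small-gain test

Throughout, $T=\operatorname{diag}(t_i)$ has positive diagonal entries, and $Q_T:=TQT^{-1}$. For $p\in[1,\infty]$, let
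$$r_1:=\gamma-c\,\mu_p(Q_T),\qquad r_2:=-c\,\mu_p(Q_T^{[2]})-2\omega^{-1}.$$

**Proposition 1** ([1]). *The network (2) is 2-contracting if*
$$r_2>0\quad\text{and}\quad r_1>\frac2{r_2}+\frac1\omega.\tag{6}$$

We then say that the network *passes the $(p,T)$-test*. For $T=I$ this is the condition in [1, Sec. V]. The general case is the small-gain theorem of [1, Sec. III-A] with both scalings equal to $T$. The computation is the same, since $T$ commutes with $D(x)$.

For $p=2$ less is needed.

**Lemma 2.** *If $r_1,r_2>0$ for $p=2$, then (2) is 2-contracting with respect to a diagonally scaled $L_2$ norm.*

*Proof.* In the coordinates $(Tx,cTz)$, the symmetric part of the Jacobian is block diagonal, with blocks $c((Q_T)_s-D)+\omega^{-1}I$ and $-\omega I$. Since $D\succeq0$, the sum of its two largest eigenvalues is at most $\max\{-r_2,-r_1,-2\omega\}$. ∎

### D. Zeros of bounded analytic functions

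**Lemma 3.** *Let $\phi$ be holomorphic with $|\phi|\le10$ in the strip $|\operatorname{Im}u|<1/27$. Let $u^*\in\mathbb R$ satisfy $\phi(u^*)\ne0$. Then the number of zeros of $\phi$ in $[u^*-\ell,u^*+\ell]$ is at most*
$$\tfrac12e^{43\ell}\log\frac{10}{|\phi(u^*)|}.$$

*Proof.* The function $\tanh(27\pi(u-u^*)/4)$ maps the strip conformally onto the unit disc. If the interval contains $n$ zeros, Jensen's inequality gives $|\phi(u^*)|\le10\tanh^n(27\pi\ell/4)$. Now use $-\log\tanh y\ge2e^{-2y}$ and $27\pi/2<43$. ∎

## III. Main results

Our first result determines, up to a constant factor, the maximal number of equilibria of a 2-contracting network.

**Theorem 4.** *Fix $a\ge0$ and $b,c>0$.*

1. *For every $R$, the network has at least one and at most $3^N$ equilibria. At most $(3^N+1)/2$ of them are stable.*
2. *If $b\le c$, every 2-contracting network has exactly one equilibrium.*
3. *Suppose that $b>c$. Let $m:=N-1$ if $a=0$ and $m:=N-2$ if $a>0$, and assume that $m\ge1$. There exists $R$ such that the network is 2-contracting and has exactly $3^m+2$ equilibria. All of them are hyperbolic, and exactly $(3^m+3)/2$ are stable.*
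4. *If $b>\sqrt2c$, the matrix $R$ in part 3 can be chosen so that, for a single diagonal $T$, the network passes the $(p,T)$-test for every $p\in[1,\infty]$.*

**Remark 5.** For $b>c$ and $a=0$, requiring 2-contraction costs at most one neuron: a 2-contracting network of $N$ neurons can have more stable equilibria than any network of $N-1$ neurons. The threshold in part 4 is also exact. As the proof of part 2 shows, two equilibria make $Q-\bar D$ singular for some diagonal $\bar D\succeq0$. Then $\mu_p(Q_T)\ge0$, so (6) forces $\gamma>1/\omega$, that is, $b>\sqrt2c$.

### A. Limits of Euclidean certificates

Given $T$, let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $(Q_T)_s$, and let
$$\tau:=\frac{(\sum_i t_i^2)^{1/2}}{\min_i t_i}.$$
Note that $\tau=\sqrt N$ for $T=I$. For $\varepsilon\in(0,1]$, call an equilibrium $x$ *$\varepsilon$-regular* if
$$\sigma_{\min}(Q_T-D(x))\ge\varepsilon\lambda_1.$$
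When $\lambda_1>0$, this bounds the sensitivity of $x$ to constant input currents, measured in the norm of the certificate.

**Theorem 6.** *There is an absolute constant $C$ with the following property. If $\lambda_1+5\lambda_2\le0$, then the network has at most $e^{C\tau}$ equilibria. For every $\varepsilon\in(0,1]$, at most $C\tau\log(30/\varepsilon)$ of them are $\varepsilon$-regular.*

The bounds do not depend on $a,b,c$ or on the size of the entries of $R$. The proof gives $C=750$, so the first bound improves on $3^N$ only for large $N$.

**Corollary 7.** *Suppose that one of the following holds:*

1. *$\mu_2(R^{[2]})\le-2$, which is the case if the network passes the $(2,I)$-test;*
2. *$R$ is symmetric and the network is 2-contracting with respect to some norm.*

*Then the network has at most $e^{C\sqrt N}$ equilibria, and at most $C\sqrt N\log(30/\varepsilon)$ of them are $\varepsilon$-regular with $T=I$. In case 2 with $a=0$, it has at most three equilibria.*

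The unscaled test does not, however, impose a bound independent of $N$.

**Theorem 8.** *Let $a=0$ and $b>\sqrt2c$. There exist $\alpha,\beta>0$, depending only on $b$ and $c$, such that for every sufficiently large $N$ some network passes the $(2,I)$-test and has at least $N^\alpha$ stable equilibria that are $N^{-\beta}$-regular with $T=I$.*

**Remark 9.** In the construction for $a=0$ in Theorem 4, $3^{N-1}$ equilibria are $e^{-O(N)}$-regular (Proposition 11 below). At this level of regularity, the $(2,I)$-test allows only $O(N^{3/2})$ equilibria. By Theorem 6, a $(2,T)$-test that certifies $3^{N-1}$ such equilibria must have $\tau=\Omega(3^N/N)$. In this sense, the exponentially uneven scaling in our construction is unavoidable.

## IV. Proof of main results

The construction places one slow neuron in feedback with a contracting chain of $m$ neurons. Each neuron in the chain folds its input three times. We begin with the folding map.

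### A. A folding map

Let $\varphi(u)$ be the unique real solution $\xi$ of $\xi+\xi^3=u$. Define
$$g(u):=5u-20\varphi(u),\qquad G:=g\circ\dots\circ g\ \ (m\text{ times}),\qquad\psi(s):=G(s)-10^{-4}s^3.$$

**Lemma 10.** *The function $\psi$ has exactly $3^m+2$ real zeros. Exactly $3^m$ of them lie in $(-10,10)$. At these $|\psi'|\ge1/2$, and $\psi'<0$ at exactly $(3^m-1)/2$ of them. At the other two zeros $\psi'<0$.*

*Proof.* Write $\xi=\varphi(u)$ and $w=\xi^2$. Then
$$g(u)=5(\xi^3-3\xi),\qquad g'(u)=\frac{15(w-1)}{1+3w}.$$

We first consider $[-10,10]$, which corresponds to $\xi\in[-2,2]$. Here $g$ has three monotone branches, each mapping onto $[-10,10]$. Hence $G$ has $3^m$ such branches. They alternate in direction, and the first is increasing. The identities
$$100-u^2=(4-w)(w^2+6w+25),\qquad100-g(u)^2=25(4-w)(w-1)^2,$$
together with $9(w^2+6w+25)\ge(1+3w)^2$, give $g'(u)^2(100-u^2)\ge100-g(u)^2$. By the chain rule,
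$$G'(s)^2(100-s^2)\ge100-G(s)^2\qquad\text{for }|s|\le10.\tag{7}$$
Since $|10^{-4}s^3|\le0.1$, the function $\psi$ changes sign on every branch. At any zero we have $|G|\le0.1$, so (7) gives $|G'|>0.99$, whereas $3\cdot10^{-4}s^2\le0.03$. Thus $|\psi'|\ge1/2$ there, and $\psi'$ has the sign of $G'$. It follows that each branch contains exactly one zero. There are $(3^m-1)/2$ decreasing branches.

As $\psi$ is odd, it remains to consider $s\ge10$. For $u\ge10$ we have $u\le g(u)\le5u$. Hence $\psi>0$ on $[10,30]$, and $\psi(s)\to-\infty$ as $s\to\infty$. For $u\ge30$, that is, $w\ge9$,
$$\frac{ug'(u)}{g(u)}=1+\frac{8w}{3w^2-8w-3}\le1+\frac4w,\qquad g(u)=5(w-3)\xi\ge\sqrt2\xi+(\sqrt2\xi)^3.$$
The second inequality shows that $w$ at least doubles with each application of $g$. So for $s\ge30$,
$$\frac{sG'(s)}{G(s)}\le\prod_{i\ge0}\left(1+\frac4{9\cdot2^i}\right)\le e^{8/9}<3.$$
Thus $G(s)/s^3$ has a negative derivative on $[30,\infty)$. It follows that $\psi$ has exactly one zero there, and $\psi'<0$ at this zero. ∎

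### B. Realizing the folding map in a network

**Proposition 11.** *Let $a=0$, $m\ge1$, $N=m+1$, $K>0$, and $\theta\in(0,1/10]$. Put $\Lambda:=\operatorname{diag}(0,-K,\dots,-K)$ and $\nu:=40K\theta$. There exist $Q$ and $T$ such that:*

1. *all absolute row and column sums of $Q_T-\Lambda$ are less than $\nu$;*
2. *there are exactly $3^m+2$ equilibria, and $\det(D(x)-Q)$ is nonzero at all of them and positive at exactly $(3^m+3)/2$;*
3. *at least $3^m$ equilibria are $(\theta/17)^{m+1}$-regular, including $(3^m-1)/2$ with positive determinant.*

*Proof.* Number the neurons $0,\dots,m$, and let $L:=100\,\theta^{-(m+1)/2}$. Define linear forms in $\xi\in\mathbb R^{m+1}$ by $u_1:=L\xi_0$ and $u_{i+1}:=5u_i-20\xi_i$. Explicitly,
$$u_i=5^{i-1}L\xi_0-20\sum_{j=1}^{i-1}5^{i-1-j}\xi_j.$$
Define $Q$ and $T$ by
$$(Q\xi)_0:=\frac{K\theta^{m+1}}{L}u_{m+1},\qquad(Q\xi)_i:=K(u_i-\xi_i)\quad(1\le i\le m),\tag{8}$$
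$$T:=\operatorname{diag}(L,\theta,\theta^2,\dots,\theta^m).$$

*Part 1.* Relabel row $0$ as row $m+1$. Entry $(i,j)$ of $Q_T-\Lambda$ then vanishes for $j\ge i$, and has absolute value at most $4K(5\theta)^{i-j}$ for $j<i$. Every absolute row or column sum is therefore less than $4K\sum_{k\ge1}(5\theta)^k\le\nu$.

*Part 2.* Substituting $x=\sqrt{3K}\,\xi$ turns (3) into
$$\xi_0^3=\theta^{m+1}u_{m+1}/L,\qquad\xi_i+\xi_i^3=u_i\quad(1\le i\le m).$$
Put $s:=L\xi_0$. The last $m$ equations give $\xi_i=\varphi(u_i)$ and $u_{i+1}=g(u_i)$, so $u_{m+1}=G(s)$. The first equation becomes $\psi(s)=0$. Thus the equilibria are in bijection with the zeros of $\psi$.

The block of $D(x)-Q$ with indices $1,\dots,m$ is lower triangular, with diagonal entries $K(1+3\xi_i^2)$. By implicit differentiation, its Schur complement is
$$K\frac{d}{d\xi_0}\left(\xi_0^3-\frac{\theta^{m+1}}{L}G(L\xi_0)\right)=-K\theta^{m+1}\psi'(s).$$
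Hence
$$\det(D(x)-Q)=-(K\theta)^{m+1}\psi'(s)\prod_{i=1}^m(1+3\xi_i^2),\tag{9}$$
and part 2 follows from Lemma 10.

*Part 3.* If $|s|<10$, then all $|\xi_i|\le2$. So $\|Q_T-D(x)\|_2\le K+\nu+12K\le17K$. By (9) and Lemma 10,
$$\sigma_{\min}(Q_T-D(x))\ge\frac{(K\theta)^{m+1}}{2(17K)^m}\ge4K(\theta/17)^{m+1}.$$
Since $\lambda_1\le\nu\le4K$, this proves part 3. ∎

### C. Proof of Theorem 4

*Part 1.* Consider $H(x):=x^3/3-Qx-h$ for any $h\in\mathbb R^N$. Modulo the equations $H=0$, every polynomial reduces to one of degree at most two in each variable. So there are at most $3^N$ solutions. On large spheres $x^TH(x)>0$, so $H$ has Brouwer degree one and a solution exists.

Suppose that there are $k$ stable equilibria. By (5), the Jacobian $D-Q$ of $H$ has positive determinant at each of them, so they persist under a small change of $h$. By Sard's theorem, we can choose this change so that all solutions are nondegenerate. As the degree is one, at least $k-1$ solutions have negative determinant. Thus $2k-1\le3^N$.

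*Part 2.* Let $x\ne x'$ be equilibria of a 2-contracting network. Let $\bar D$ and $\bar J$ be the averages of $D$ and $J$ along the segment from $x'$ to $x$. Then (3) gives $(Q-\bar D)(x-x')=0$. By (4) with $q=0$, the numbers $0$ and $-\gamma$ form a pair of eigenvalues of $\bar J$. Since $\bar J^{[2]}$ is Hurwitz, $\gamma>0$, that is, $b>c$.

*Parts 3 and 4.* Suppose first that $a=0$, and take $Q,T$ from Proposition 11. We have $\mu_p(\Lambda)=0$ and $\mu_p(\Lambda^{[2]})=-K$. So (1) gives, for all $p$,
$$r_1\ge\gamma-c\nu,\qquad r_2\ge c(K-2\nu)-2\omega^{-1}.\tag{10}$$
Choose $K$ large and then $\theta$ small, both depending only on $b$ and $c$. If $b>c$, then $\gamma>0$, so we can make $r_1,r_2>0$ and Lemma 2 applies. If $b>\sqrt2c$, then $\gamma>1/\omega$, so we can make (6) hold for all $p$. The claims on hyperbolicity and stability follow from Proposition 11, (5), and Section II-A.

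Now let $a>0$. Add a neuron $*$ with $Q_{**}=-K$ and no inputs from the other neurons. Its equilibrium equation $x_*^3/3+Kx_*=a/b$ has a unique solution $\bar x$, and $\bar x>0$. Set $Q_{i*}:=-a/(b\bar x)$ for $i=0,\dots,m$. At any equilibrium this input cancels the constant $a/b$ in (3), so the other neurons satisfy the equations for $a=0$. The determinant (9) is multiplied by $K+\bar x^2>0$. A sufficiently large weight $t_*$ preserves part 1 of Proposition 11, so the rest of the argument is unchanged. ∎

### D. Proof of Theorem 6

Normalize $\min_it_i=1$. If $\lambda_1\le0$, then in the coordinates $Tx$ the map $x^3/3-Qx$ is strictly monotone, so the equilibrium is unique. Assume that $\lambda_1>0$, and set
$$\kappa:=\lambda_1/5,\qquad B:=Q_T/\kappa,\qquad y:=Tx/\sqrt{3\kappa}.$$
Equation (3) becomes $\mathcal N(y)=By+h$, where $\mathcal N_i(y):=y_i^3/t_i^2$ and $h$ is a real vector. The largest eigenvalue of $B_s$ is $5$, with unit eigenvector $v$, and all the others are at most $-1$. Therefore
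$$6vv^T-B_s\succeq I.\tag{11}$$

*Step 1: reduction to a scalar equation.* Let $F(y):=\mathcal N(y)-By-h+6vv^Ty$. By (11), $F$ is strongly monotone on $\mathbb R^N$, and hence bijective. For $u\in\mathbb R$, define
$$y(u):=F^{-1}(6uv),\qquad\Psi(u):=v^Ty(u)-u.$$
The map $u\mapsto y(u)$ is a bijection from the zeros of $\Psi$ to the equilibria.

*Step 2: complex extension.* Consider the convex set $\mathcal U:=\{y\in\mathbb C^N:|\operatorname{Im}y|<1/3\}$. On $\mathcal U$ we have $\operatorname{Re}(3y_i^2/t_i^2)\ge-1/3$. By (11), the Hermitian part of the Jacobian $M(y)$ of $F$ is at least $\frac23I$. Integrating along segments shows that $F$ is injective on $\mathcal U$. Its image is open, and its inverse is holomorphic and $\frac32$-Lipschitz.

Fix $u$ with $|\operatorname{Im}u|<1/27$. Consider the points $u'$ on the segment from $\operatorname{Re}u$ to $u$ for which $6u'v\in F(\mathcal U)$. This set is relatively open and contains $\operatorname{Re}u$. The corresponding preimages lie in the closed ball of radius $9|\operatorname{Im}u|<1/3$ around the real point $y(\operatorname{Re}u)$. This ball is a compact subset of $\mathcal U$, so the set is also closed, and is therefore the whole segment.

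Thus $y$ and $\Psi$ extend holomorphically to the strip $|\operatorname{Im}u|<1/27$, where
$$y'=6M^{-1}v,\qquad|y'|\le9,\qquad|\Psi'|\le10.\tag{12}$$

*Step 3: growth.* For real $u$ and $\ell>0$, let $\Delta:=y(u+\ell)-y(u)$. Using (11), the scalar inequality $(\xi^3-\bar\xi^3)(\xi-\bar\xi)\ge(\xi-\bar\xi)^4/4$ for real $\xi,\bar\xi$, and Cauchy–Schwarz, we get
$$\frac{|\Delta|^4}{4\tau^2}\le\sum_i\frac{\Delta_i^4}{4t_i^2}\le6\ell\,v^T\Delta\le6\ell|\Delta|.$$
If $\ell\ge10\tau$, this gives $|\Delta|^3\le0.24\,\ell^3$, so $|\Delta|\le2\ell/3$. Hence
$$\Psi(u+\ell)-\Psi(u)\le-\ell/3\qquad\text{for }\ell\ge10\tau.$$
Therefore all real zeros of $\Psi$ lie in an interval $\mathcal I$ of length $10\tau$. By the mean value theorem, $\Psi'(u^*)\le-1/3$ for some $u^*\in\mathcal I$. Lemma 3 applied to $\Psi'$, together with Rolle's theorem, bounds the number of equilibria by
$$1+\tfrac12e^{430\tau}\log30\le e^{750\tau}.$$

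*Step 4: regular equilibria.* At an equilibrium $Q_T-D(x)=-\kappa(M-6vv^T)$. So $\varepsilon$-regularity means that $\sigma_{\min}(M-6vv^T)\ge5\varepsilon$. By (12),
$$(M-6vv^T)y'=-6\Psi'v,\qquad|y'|\ge|v^Ty'|=|1+\Psi'|.$$
Thus $5\varepsilon|1+\Psi'|\le6|\Psi'|$, which implies $|\Psi'|\ge\varepsilon/3$.

Cover $\mathcal I$ by at most $431\tau$ intervals of length $1/43$. If one of them contains an $\varepsilon$-regular equilibrium, apply Lemma 3 to $\Psi'$ at that point. By Rolle's theorem, the interval contains at most $1+\frac e2\log(30/\varepsilon)$ zeros of $\Psi$. Summing over the intervals gives at most $750\,\tau\log(30/\varepsilon)$. ∎

### E. Proof of Corollary 7

Take $T=I$. In case 1, $\lambda_1+\lambda_2=\mu_2(R^{[2]})+2-2/b<0$. Then $\lambda_2<0$, so $\lambda_1+5\lambda_2<0$ and Theorem 6 applies.

In case 2, $\lambda_1$ and $\lambda_2$ are eigenvalues of $Q$. If $\lambda_1\le0$, the equilibrium is unique, so assume that $\lambda_1>0$. We use the fact that $J^{[2]}$ is Hurwitz at $x=0$. Put $k_i:=c\lambda_i$. The polynomial $\chi_{\lambda_1}$ in (4) has a root $\rho>0$, and
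$$k_1=\frac{\rho(\rho+\gamma)}{\rho+\omega}\le\rho.$$
The sum $k_1-\gamma$ of its roots is negative, so $\gamma>0$. Both roots of $\chi_{\lambda_2}$ have real part less than $-\rho$. Their sum is therefore less than $-2\rho$, and $\chi_{\lambda_2}(-\rho)>0$. These two facts read
$$-k_2>2\rho-\gamma,\qquad-k_2(\omega-\rho)>\rho(\gamma-\rho).$$
If $\rho\ge2\gamma/3$, the first inequality gives $-k_2>\rho/2\ge k_1/2$. If $\rho<2\gamma/3$, the second gives $-k_2>\rho\gamma/(3\omega)$, whereas $k_1<5\rho\gamma/(3\omega)$. In both cases $\lambda_1+5\lambda_2<0$, and Theorem 6 applies.

Suppose in addition that $a=0$. For an equilibrium $x\ne0$, the symmetric matrix $S_x:=D(x)/3-Q$ satisfies $S_xx=0$. Its second smallest eigenvalue is at least $-\lambda_2>0$. So $S_x\succeq0$, with kernel spanned by $x$. For two nonzero equilibria $x$ and $\tilde x$,
$$0\le\tilde x^TS_x\tilde x+x^TS_{\tilde x}x=-\tfrac13\sum_i(x_i^2-\tilde x_i^2)^2.$$
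Hence $S_x=S_{\tilde x}$ and $\tilde x=\pm x$. ∎

### F. Proof of Theorem 8

The idea is to replace the weight $t_i$ by $t_i^2$ synchronized copies of neuron $i$.

Fix $K$ and $\theta$, with $1/\theta$ an integer, so that the bounds (10) imply (6). Let $m$ be the largest integer with $2\cdot10^4\theta^{-3m-1}\le N$. Take the $(m+1)\times(m+1)$ matrices $Q,T$ of Proposition 11, and multiply $T$ by $\theta^{-m}$. This leaves $Q_T$ unchanged. The numbers $t_i^2$ are now integers, and their sum is at most $N$.

Let $U\in\{0,1\}^{N\times(m+1)}$ have $t_i^2$ ones in column $i$ and at most one nonzero entry in each row. Then $V:=UT^{-1}$ has orthonormal columns. Define an $N$-neuron network by
$$\hat Q:=VQ_TV^T-K(I-VV^T).$$
This matrix is orthogonally similar to $\operatorname{diag}(Q_T,-KI)$. Hence $\mu_2(\hat Q)\le\nu$ and $\mu_2(\hat Q^{[2]})\le-K+2\nu$, so the network passes the $(2,I)$-test.

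We have $\hat QU=UQ$ and $(Ux)^3=Ux^3$. So $Ux$ is an equilibrium for $\hat Q$ whenever $x$ is one for $Q$. Also $D(Ux)V=VD(x)$. Since $D(Ux)$ is symmetric, $D(Ux)-\hat Q$ is orthogonally similar to
$$\operatorname{diag}\big(D(x)-Q_T,\;KI+D'\big)\qquad\text{for some symmetric }D'\succeq0.$$
Thus the sign of the determinant is preserved. As $\lambda_1\le4K$ is unchanged, $(\theta/17)^{m+1}$-regularity is preserved too.

By Proposition 11 and (5), there are at least $(3^m-1)/2$ stable $(\theta/17)^{m+1}$-regular equilibria. Finally, $m=\log N/(3\log(1/\theta))+O(1)$, which gives the constants $\alpha$ and $\beta$. ∎

## V. An application: symmetric versus directed coupling

The example in [1, Sec. V] has two symmetrically coupled neurons with $a=0$, $b=32$, and $c=5$. It is 2-contracting and has a nonzero equilibrium. By Corollary 7 and the oddness of (3), it has exactly three equilibria. Moreover, no symmetric 2-contracting network of these neurons has more than three, whatever its size.

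Directed coupling of the same neurons behaves very differently.

**Example 12.** Take $K=1$ and $\theta=1/100$ in (8), so that $\nu=0.4$. Then (10) gives $r_1>4.2$ and $r_2>0.68$. Since $2/0.68+5/32<3.2$, the network passes the $(p,T)$-test for every $p$ and every $N\ge2$. For $N=3$ the matrices are
$$R=\begin{bmatrix}2.5\cdot10^{-5}&-10^{-9}&-2\cdot10^{-10}\\10^5&-1&0\\5\cdot10^5&-20&-1\end{bmatrix}-\frac{31}{32}I,\qquad T=\operatorname{diag}(10^5,10^{-2},10^{-4}).$$
This network has exactly 11 equilibria, of which 6 are stable. For $N=5$ there are 83 equilibria, of which 42 are stable, whereas five uncoupled bistable neurons have 32 stable states. In each case every solution converges to an equilibrium.

## VI. Conclusion

For $b>c$, 2-contraction reduces the maximal number of stable equilibria of an FHN network by at most a constant factor. The networks that show this are directed and have very uneven weights. Symmetric 2-contracting networks, and networks that pass the unscaled Euclidean test, have subexponentially many equilibria.

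We have not determined the exact constant in front of $3^N$. For the unscaled Euclidean test, a gap remains between the polynomial lower bound and the upper bound $e^{C\sqrt N}$ on the total number of equilibria. Another topic for further research is whether the unscaled tests with $p\ne2$ also force subexponential growth when $R$ is not symmetric.
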